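# Provably √d Labels Suffice: The Optimal Label Complexity of Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2024) study neural active learning for a two-layer ReLU CNN on data with a strong common feature $\mu_1$, a weak rare feature $\mu_2$, and Gaussian noise of level $\sigma_p$. They explain uncertainty-based and diversity-based querying by one principle: both select samples carrying the weak feature, and about $\sigma_p^4d/\|\mu_2\|^4$ such samples suffice. We determine how far any query rule can improve on this. When the width is at least a constant times the logarithm of the pool size, the optimal label complexity is, up to logarithmic factors,
$$
\min\Big\{\frac{\sigma_p^4d}{\|\mu_2\|^4},\ \ \frac{\sigma_pd}{\|\mu_1\|},\ \ \sqrt d\Big\}.
$$
The last two terms do not depend on the feature that is hard to learn. They are attained by a rule that queries only three weak samples and spends every other label on easy ones, chosen so that the weak samples cannot all be memorized. Querying only weak samples can be polynomially worse. We also show that the restriction on the pool cannot be removed. With a larger polynomial-size pool, Diversity Sampling can succeed with $O(\log d)$ labels while Uncertainty Sampling needs $d^{\Omega(1)}$, although both query only weak samples.

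## 1 Introduction

An overparameterized network can fit a labeled sample by learning its feature or by memorizing its noise. A feature that is weak and rare loses this competition, and the network then errs on test points that carry it.

Bu et al. (2024) use this picture to explain neural active learning (NAL). They call a sample *perplexing* if its feature has not yet been learned, and show that Uncertainty Sampling and Diversity Sampling both query such samples. Their label budget is of order $\sigma_p^4d/\|\mu_2\|^4$. This equals the threshold of Kou et al. (2023) for learning a single feature from independent samples, so it looks like the best possible.

Queried samples are not independent, however. A query rule selects noise patches as well as features, and lower bounds for random data do not cover it.

> **Questions**
> 1. How few labels does the best query rule need?
> 2. Does querying perplexing samples attain this number, and must two rules that both do so have the same label complexity?

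### 1.1 Our Contribution

We keep the data model, the network and the retraining procedure of Bu et al., and optimize over the query rule.

- **We find the optimal label complexity** (Theorem 3.4). The lower bound holds for all subsets of the pool at once. It therefore covers rules with any number of rounds, even rules that know every label and the initial weights. Under the dimension conditions of Bu et al., their term is the smallest of the three, and only logarithmic factors can be gained.
- **We construct a rule that needs $O(\sqrt d)$ labels** even when $\sigma_p^4d/\|\mu_2\|^4$ is nearly $d$ (Proposition 3.3). It never inspects the network. When the strong feature is large it needs fewer labels still, and is polynomially better than every rule that queries only weak samples (Corollary 3.5).
- **We separate the two standard criteria** within the parameter conditions of Bu et al. (Theorem 3.6).

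> **Shielded Samples.** A sample is shielded if its noise activates no filter of its own class. Gradient descent can fit it only by learning its feature. About $\min\{\sqrt d,\ \sigma_pd/\|\mu_1\|\}$ well-chosen easy samples suffice to shield a perplexing one.

### 1.2 Related Work

**Active Learning and Data Selection.** The closest work is Bu et al. (2024), which analyzes three fixed rules. Our proofs do not rely on its results. Tifrea et al. (2023) show that margin-based querying can lose to passive learning for high-dimensional linear models. Sorscher et al. (2022) and Hacohen et al. (2022) find that easy examples are preferable at small budgets. In our setting, easy examples help the network learn a feature they do not contain. Cui and Lu (2026) derive asymptotics for two-stage active learning by empirical risk minimization. Ma et al. (2018) and Hanneke et al. (2025) study the best training subset for a fixed learner, and we ask their question for gradient descent on a CNN.

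**Feature Learning.** We use the signal-noise decomposition of Cao et al. (2022). Our lower bound adapts the observation of Kou et al. (2023) that a filter initially activated by a noise patch of its class stays activated. The closest precedent for shielding is the no-overfitting regime of George et al. (2023), in which mislabeled points end up activating no neuron of their own sign. We induce a similar state on purpose, on correctly labeled points. Other ways to learn weak or rare features change the training procedure, through augmentation (Zou et al., 2023; Oh and Yun, 2024) or large step sizes (Lu et al., 2023).

## 2 Problem Settings

**Notations.** All limits are as $d\to\infty$, and w.h.p. means with probability $1-o(1)$. We write $a\lesssim b$ or $a=\widetilde O(b)$ if $a\le b\log^Cd$ for large $d$. We write $a\ll b$ if $a\le d^{-c}b$ for large $d$. The constants $C,c>0$ never depend on the labeled set. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ is the standard normal distribution function.

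We set $\sigma_p=1$. The general case follows by replacing $(\mu_l,\sigma_0,\eta)$ with $(\mu_l/\sigma_p,\ \sigma_0\sigma_p,\ \eta\sigma_p^2)$.

### 2.1 Data Distribution

**Definition 2.1** (Bu et al., 2024). Fix orthogonal $\mu_1,\mu_2\in\mathbb R^d$ and $p\in(0,1/2)$. Draw independently a uniform label $y\in\{\pm1\}$, a noise vector $\xi\sim N(0,I_d)$, and an index $l\in\{1,2\}$ with $\mathbb P(l=2)=p$. The input $x$ consists of the patches $y\mu_l$ and $\xi$.

The sample has *type* $(l,y)$ and *signed noise* $v=y\xi$. It is *strong* if $l=1$ and *weak* if $l=2$. It is *aligned* if $\langle v,\mu_1\rangle\ge0$ and $\langle v,\mu_2\rangle\ge0$.

The initial labeled set $\mathcal D_0$ and the pool $\mathcal P$ consist of $n_0$ and $N$ independent samples.

### 2.2 Querying Algorithms

**Neural Setting.** With $\sigma(a)=\max\{a,0\}$, put
$$
H_j(z)=\frac1m\sum_{r=1}^m\sigma(\langle w_{j,r},z\rangle),\qquad h=H_{+1}-H_{-1},\qquad f(x)=h(y\mu_l)+h(\xi).
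$$
A filter $w_{j,r}$ is *active* on $z$ if $\langle w_{j,r},z\rangle\ge0$. Accordingly, $\sigma'(0)=1$.

**Training Setting.** The initial filters are independent $N(0,\sigma_0^2I_d)$ vectors, and we write $s=\sigma_0\sqrt d$. Training on a set $S$ of $n$ samples means $T$ steps of gradient descent from $W^{(0)}$, with step size $\eta$, on
$$
\frac1n\sum_{i\in S}\ell(y_if(x_i)),\qquad \ell(a)=\log(1+e^{-a}).
$$
We write $U_l$ for the samples of $S$ with feature $\mu_l$. The network is trained on $\mathcal D_0$, queries are made, and the network is retrained from $W^{(0)}$ on all labeled samples.

**Querying Setting.** The first two rules are those of Bu et al. They use the network trained on $\mathcal D_0$.

- **Uncertainty Sampling** queries the $n^*$ pool samples with the smallest $|f(x)|$.
- **Diversity Sampling** queries the $n^*$ pool samples with the largest $\|Z(x)-\bar Z\|_q$, for a fixed $q\in[1,\infty)$. Here $Z_r(x)=\sum_j[\sigma(\langle w_{j,r},y\mu_l\rangle)+\sigma(\langle w_{j,r},\xi\rangle)]$, and $\bar Z$ is the average of $Z$ over $\mathcal D_0$.

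The third rule is new. Feature patches can be recognized without labels, because they are the patches that repeat in the pool.

> **Algorithm 1: Shielded Sampling.** Let $k=\lceil 40d/\max\{\|\mu_1\|,\sqrt d\}\rceil$. Scan the pool once, each time querying the next sample that passes the current test.
> 1. Query one strong and one weak sample. Their labels reveal $\mu_1$ and $\mu_2$, and hence every type.
> 2. For each of the four types, query an *anchor*. Its signed noise $v^*$ must satisfy $\langle v^*,\mu_l\rangle\le-\|\mu_l\|$ for $l=1,2$, and $\langle v^*,v_i\rangle\le0$ for every sample $i$ labeled so far.
> 3. For each label, query $k$ *helpers*. A helper is a strong aligned sample with $\langle v,v^*\rangle\le-\|v^*\|$ for all four anchors.

As step 1 shows, the model is statistically trivial. Here, as in Bu et al., label complexity measures what the fixed gradient descent learner needs.

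**Testing Setting.** The test distribution follows Definition 2.1 with a fixed $p^*\in(0,1)$ in place of $p$. The test error is $\mathbb P(yf(x)<0)$.

## 3 Theoretical Results

**Condition 3.1.**

1. $\|\mu_l\|=d^{\alpha_l}$ for fixed exponents with $0<\alpha_2<1/4$ and $\alpha_2<\alpha_1<1$.
2. $m,n_0\to\infty$, $\ m,n_0,\log N\lesssim1$, and $N\ge p^{-1}(\sqrt d+2^{n_0})\log d$.
3. $0<s\ll\min\{\|\mu_1\|^{-1},\|\mu_2\|^{-2}\}$, $\ \eta\le d^{-2}$, and $d/\eta\le T\le d^{O(1)}$.

We do not assume $d\gtrsim n^2$ or $d\gtrsim n\|\mu_1\|^2$ with the logarithmic slack that Bu et al. and Kou et al. require. Define
$$
L_w=\frac d{\|\mu_2\|^4},\qquad L_s=\frac d{\|\mu_1\|},\qquad L=\min\{L_w,\ L_s,\ \sqrt d\}.
$$
The upper limits on $\alpha_1$ and $\alpha_2$ say only that $L_s$ and $L_w$ grow with $d$.

**Proposition 3.2 (Every Query Rule).** Assume Condition 3.1 and $m\ge16\log N$. There is a constant $C_0$ such that the following holds w.h.p. For every nonempty $S\subseteq\mathcal D_0\cup\mathcal P$ with
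$$
n\le\frac{\sqrt d}{\log^{C_0}d},\qquad |U_1|\le\frac{L_s}{\log^{C_0}d},\qquad |U_2|\le\frac{L_w}{1600},\tag{1}
$$
the network trained on $S$ has test error at least $0.2\,p^*$ at every step $t\le T$.

Each of the three limits in (1) is tight up to logarithmic factors when it is the smallest. The next result handles the first two.

**Proposition 3.3 (Shielded Sampling).** Under Condition 3.1, w.h.p. Algorithm 1 completes after $2k+6=O(\min\{L_s,\sqrt d\})$ queries, exactly three of them weak. The retrained network has test error at most $\exp(-\|\mu_2\|^2/\log^Cd)$ for a constant $C$.

**Theorem 3.4 (Label Complexity).** Assume Condition 3.1 and $m\ge16\log N$. There is a constant $C$ such that, w.h.p.:

- every labeled set of size at most $L/\log^Cd$ gives test error at least $0.2\,p^*$;
- an explicit rule with at most $L\log^Cd$ queries gives test error at most $1/d$.

The successful rules do not use $W^{(0)}$, while the lower bound allows a rule to use it. The theorem therefore also holds when retraining starts from an independent initialization.

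**Corollary 3.5 (Cost of Prioritizing Perplexing Samples).** In the setting of Theorem 3.4, let $\alpha_1>\max\{1/2,4\alpha_2\}$. W.h.p., a rule that queries only weak samples needs $\gtrsim\min\{L_w,\sqrt d\}\gg L$ queries to reach test error below $0.2\,p^*$. For $n^*\le\sqrt d$, Uncertainty Sampling is w.h.p. such a rule.

For example, take $\alpha_1=0.99$ and $\alpha_2=1/8$. Shielded Sampling uses $O(d^{0.01})$ labels, while Uncertainty Sampling needs $\gtrsim d^{1/2}$.

Our last result shows that some relation between $m$ and $\log N$ is necessary, and that the two standard criteria respond to a large pool differently.

**Theorem 3.6 (Separation of the Two Criteria).** Take $\eta$ and $T$ as in Condition 3.1, and
$$
\alpha_1=0.4,\quad\alpha_2=0.22,\quad s=d^{-0.47},\quad p=0.2,
$$
$$
n_0=\lceil\log d\rceil,\quad m=\lceil24\log d\rceil,\quad N=\lceil p^{-1}4^m\log d\rceil .
$$
Then w.h.p.:

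1. for every $n^*\le\sqrt d$, both criteria query only weak samples;
2. Diversity Sampling with $n^*=\lceil2\log d\rceil$ has test error $\exp(-d^{\Omega(1)})$;
3. Uncertainty Sampling has test error at least $0.2\,p^*$ whenever $n_0+n^*\le d^{0.12}/1600$.

These parameters satisfy Condition 3.1 of Bu et al. and the norm gap in their Proposition 3.3, with a maximum budget of order $L_w=d^{0.12}$.

## 4 Proof Sketch

This section states the main lemmas. Full proofs are in the appendix. Lemmas 4.1, 4.2, 4.4 and 4.5 are deterministic on the high-probability event of Lemma A.1, so they hold for all labeled sets simultaneously.

### 4.1 Feature Learning and Noise Memorization Analysis

Fix $S$, and put
$$
c_i^{(t)}=\frac\eta{nm}\big|\ell'(y_if^{(t)}(x_i))\big|,\qquad a_i^{(t)}=\sum_{t'<t}c_i^{(t')},\qquad\bar a_t=\frac{\eta t}{nm}.
$$
The gradient update gives
$$
w_{j,r}^{(t)}=w_{j,r}^{(0)}+j\sum_l\gamma_{j,r,l}^{(t)}\,\mu_l+j\sum_i\rho_{j,r,i}^{(t)}\,v_i.\tag{2}
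$$
At step $t$, a sample $i\in U_l$ adds $c_i^{(t)}$ to $\gamma_{j,r,l}$ if the filter is active on $y_i\mu_l$. It adds $c_i^{(t)}$ to $\rho_{j,r,i}$ if the filter is active on $\xi_i$. All coefficients thus start at zero, never decrease, and satisfy
$$
\rho_{j,r,i}^{(t)}\le a_i^{(t)}\le\bar a_t,\qquad\gamma_{j,r,l}^{(t)}\le\sum_{i\in U_l}a_i^{(t)}.\tag{3}
$$
We often use that $y_if(x_i)\le1$ implies $|\ell'|\ge1/4$.

Write $\gamma_l$ and $\rho_i$ for the maxima of the coefficients over $j,r$ at time $T$. Let $\rho=(\rho_i)_i$ and $Y=\sum_l\gamma_l\|\mu_l\|$.

Let $A$ be the matrix with zero diagonal and off-diagonal entries $\langle v_i,v_{i'}\rangle$. Then
$$
\langle w_{y_i,r}^{(t)},\xi_i\rangle=\langle w_{y_i,r}^{(0)},\xi_i\rangle+\rho_{y_i,r,i}^{(t)}\|\xi_i\|^2+\chi_{r,i}^{(t)},\qquad
\chi_{r,i}^{(t)}=(A\rho_{y_i,r}^{(t)})_i+\sum_l\gamma_{y_i,r,l}^{(t)}\langle\mu_l,v_i\rangle.\tag{4}
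$$
The usual induction in this literature needs the interference $\chi$ to be small for every sample. Shielding needs it to be large for some samples. We therefore bound the coefficients in $\ell_2$, using a maximal inequality for monotone paths.

**Lemma 4.1.** If $n\lesssim\sqrt d$, then $\|\rho\|\lesssim\sqrt n/d$ and $\gamma_l\|\mu_l\|\lesssim\|\mu_l\|^{-1}+d^{-1/2}$ for $l=1,2$.

### 4.2 Activation Analysis

Call $S$ *small* if it satisfies the first two inequalities in (1). Let $T_0=\lfloor nm/(8\eta d)\rfloor$, so that $T_0\le T$ and $1/(16d)\le\bar a_{T_0}\le1/(8d)$.

**Lemma 4.2.** Let $C_0$ be large enough and let $S$ be small.

1. $H_{y_i}^{(t)}(\xi_i)\le1/2$ for all $i\in S$ and $t\le T_0$.
2. Let $i\in U_l$ with $n\|\mu_l\|^2\ll d$, which always holds for $l=2$. Then $a_i^{(T)}\ge1/(64d)$. If $w_{y_i,r}^{(0)}$ is active on $\xi_i$, then $\rho_{y_i,r,i}^{(t)}=a_i^{(t)}$ and $\langle w_{y_i,r}^{(t)},\xi_i\rangle\ge da_i^{(t)}/2$ for all $t\le T$.

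So a small set cannot switch off the noise of a weak sample. A slightly larger set can.

**Lemma 4.3.** W.h.p. Algorithm 1 completes, and during retraining every anchor $i$ has $H_{y_i}^{(t)}(\xi_i)=o(1)$ for all $t\le T$.

### 4.3 Label Complexity-based Test Error Analysis

Call a sample *typical* if at least $m/4$ initial filters of its own class are active on its noise.

**Lemma 4.4.** Suppose that $S$ is small, all its weak samples are typical, and $|U_2|\le L_w/1600$. Then the test error is at least $0.2\,p^*$ at every step $t\le T$.

For the upper bounds we track the feature margins $M_{l,y}=y\,h^{(T)}(y\mu_l)$.

**Lemma 4.5.** Let $n\lesssim\sqrt d$, and let all but $\widetilde O(1)$ samples of $S$ be aligned. Suppose that $k\ge1$ samples of type $(l,y)$ have $H_y^{(t)}(\xi_i)\le1/2$ for all $t\le\tau$, where $\tau\le T$. Then
$$
M_{l,y}\ge\min\Big\{\frac12,\ \frac{k\|\mu_l\|^2\bar a_\tau}{8m}\Big\}-\widetilde O\Big(\|\mu_l\|\Big(\sigma_0+\frac{\sqrt n}d\Big)\Big).
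$$

For ordinary samples we may take $\tau=T_0$, after which memorization can begin. This leads to $L_w$. For an anchor we may take $\tau=T$, and a single sample gives a constant margin.

## 5 Potential Extension and Implication

**Criteria Preference.** Knowing which features a rule selects does not determine its label complexity. In Theorem 3.6 the two criteria agree on the features and differ only in the noise they select.

**Limitations.** Shielded Sampling is a construction that shows tightness, not a practical proposal. It uses exactly repeated feature patches, the flat part of the ReLU, and a long though polynomial training time. Our bounds lose logarithmic factors and assume polylogarithmic width. When $L_w\gg\sqrt d$, we do not decide whether Uncertainty Sampling needs the full $L_w$ labels.

## 6 Conclusion

A query rule can teach a weak feature by repeating it often enough to outweigh memorized noise. It can also do so by preventing a few samples from being memorized at all. Unless the pool is exponential in the width, the cheaper of these two methods is optimal up to logarithmic factors.

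## Appendix A. Proofs of Main Results

### A.1 Preliminary Lemmas

**Lemma A.1.** W.h.p. the following hold for the initial filters and all samples in $\mathcal D_0\cup\mathcal P$.

1. $\|\xi\|^2/d$ and $\|w_{j,r}^{(0)}\|^2/s^2$ equal $1\pm\widetilde O(d^{-1/2})$. Any two distinct vectors among $\mu_1,\mu_2$, the initial filters and the noise patches have absolute cosine $\lesssim d^{-1/2}$.
2. For every set of $n\le d^{2/3}$ samples, $\|A\|\lesssim\sqrt{nd}$.
3. For every type $(l,y)$, some $w_{y,r}^{(0)}$ is active on $y\mu_l$.

*Proof.* Item 1 follows from Gaussian and chi-square tails and a union bound, since $\log N\lesssim1$. Item 3 fails with probability at most $4\cdot2^{-m}$.

For item 2, the singular values of a $d\times n$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt n+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u^2=4n\log(d(N+n_0))$ and a union bound over all subsets. Every Gram matrix is then within $\widetilde O(\sqrt{nd})$ of $dI$, and the same bound holds for the norm of its off-diagonal part. ∎

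We use these bounds below without further comment.

**Lemma A.2.** Let $u_1,\dots,u_K$ be fixed unit vectors, with $K\lesssim1$ and pairwise inner products $\ll1$ in absolute value. Let $\xi\sim N(0,I_d)$. For some $\epsilon\ll1$, the density of $(\langle u_i,\xi\rangle)_i$ is at least $1-o(1)$ times that of $N(0,(1-\epsilon)I)$, and at most $1+o(1)$ times that of $N(0,(1+\epsilon)I)$.

*Proof.* By Gershgorin's theorem the covariance lies between $(1-\epsilon)I$ and $(1+\epsilon)I$ for some $\epsilon\ll1$. Compare quadratic forms and determinants, using $((1+\epsilon)/(1-\epsilon))^{K/2}=1+o(1)$. ∎

The next lemma is the classical dyadic argument of Rademacher and Menshov, with monotonicity in place of orthogonality.

**Lemma A.3.** Let $0=x_0\le x_1\le\dots\le x_\tau$ coordinatewise. For every matrix $A$,
$$
\Big(\sum_i\max_{t\le\tau}(Ax_t)_i^2\Big)^{1/2}\le(2+\log_2\tau)\,\|A\|\,\|x_\tau\|.
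$$

*Proof.* Extend the path constantly to length $2^J$, where $J=\lceil\log_2\tau\rceil$. Let $\Delta_I$ be its increment over a dyadic interval $I$. Each $x_t$ is a sum of at most $J+1$ distinct such increments, so
$$
\max_t(Ax_t)_i^2\le(J+1)\sum_I(A\Delta_I)_i^2.
$$
At each of the $J+1$ scales, the increments are nonnegative and sum to $x_\tau$. Their squared norms therefore sum to at most $\|x_\tau\|^2$. Summing over $i$ finishes the proof. ∎

### A.2 Coefficient Scale Analysis

**Proof of Lemma 4.1.** For $v\in\{\mu_1,\mu_2,v_1,\dots,v_n\}$, let $\beta_{j,r,v}^{(t)}$ be the coefficient of $jv$ in (2). Define
$$
E_v=\max_{j,\,r,\,t\le T}\Big|j\langle w_{j,r}^{(t)},v\rangle-\beta_{j,r,v}^{(t)}\|v\|^2\Big|.
$$
The coefficients are nonnegative, so $H_{-j}^{(t)}(jv)\le E_v$ at all times.

Put $Q=1+\sqrt{nd}\,\|\rho\|$. By (2) and $\|\rho\|_1\le\sqrt n\|\rho\|$,
$$
E_{v_i}\lesssim Q+Y,\qquad E_{\mu_l}\lesssim\frac{\|\mu_l\|Q}{\sqrt d},\qquad\Big(\sum_iE_{v_i}^2\Big)^{1/2}\lesssim\sqrt n\,(1+Y)+Q.\tag{5}
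$$
The last bound applies Lemma A.3 to each of the $2m$ paths $\rho_{j,r}^{(t)}$.

*Step 1: a cap on each coefficient.* Fix $j,r,v$ and $K\ge0$. A sample $i$ that contributes to $\beta_{j,r,v}$ has $y_iv$ as one patch. Call its other patch $z$. Let $B$ be the running total of those contributions for which $H_{-y_i}^{(t)}(z)\le K$. We claim that
$$
B\|v\|^2\lesssim1+E_v+K.\tag{6}
$$
One step adds at most $\eta\|v\|^2/m\le1$ to $B\|v\|^2$. Suppose that $B\|v\|^2$ has exceeded $E_v+m(E_v+K+\log T)$. From then on,
$$
j\langle w_{j,r},v\rangle>m(E_v+K+\log T).
$$
Only samples with label $j$ can then contribute. Those counted in $B$ satisfy
$$
y_if(x_i)\ge H_j(jv)-H_{-j}(jv)-K\ge\log T.
$$
Hence $|\ell'|\le1/T$ for them, and all remaining steps together add at most $1$. This proves (6).

*Step 2: features.* Take $v=\mu_l$ and $K=\max_iE_{v_i}$, so that every contribution is counted. By (5) and (6),
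$$
\gamma_l\|\mu_l\|\lesssim\frac Q{\sqrt d}+\frac{Q+Y}{\|\mu_l\|}.
$$
Sum over $l$ and absorb the term in $Y$, using $\|\mu_2\|\gg1$. This gives
$$
Y\lesssim\frac Q{\|\mu_2\|},\qquad\gamma_l\|\mu_l\|\lesssim Q\big(\|\mu_l\|^{-1}+d^{-1/2}\big).\tag{7}
$$

*Step 3: noise.* Let $i\in U_l$. If $\alpha_l<1/2$, take $v=v_i$ and $K=E_{\mu_l}$ to get
$$
d\rho_i\lesssim1+E_{v_i}+Qd^{\alpha_l-1/2}.
$$
If $\alpha_l\ge1/2$, take $K=0$. Let $a_i'$ be the sum of $c_i^{(t)}$ over the times at which $H_{-y_i}^{(t)}(y_i\mu_l)>0$. Then
$$
d\rho_i\lesssim1+E_{v_i}+da_i'.
$$
At each such time, $c_i^{(t)}$ is also added to some $\gamma_{-y_i,r',l}$. Thus $\sum_{i\in U_l}a_i'\le2m\gamma_l\lesssim Q/d$ by (7).

*Step 4: conclusion.* Combine Step 3 with (5) and (7). For some constant $c>0$,
$$
d\|\rho\|\lesssim\sqrt n\,(1+Qd^{-c})+Q.\tag{8}
$$
Multiplying by $\sqrt{n/d}$ and using $n\lesssim\sqrt d$ gives $Q\lesssim1+Q(d^{-c}+d^{-1/4})$. Since $Q$ is finite, $Q\lesssim1$. Now (7) and (8) give the lemma. ∎

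### A.3 Lower Bound

**Proof of Lemma 4.2.** By (3) and Lemma 4.1 respectively,
$$
|\chi_{r,i}^{(t)}|\lesssim\bar a_t\big(n\sqrt d+|U_1|\,\|\mu_1\|\big),\qquad|\chi_{r,i}^{(t)}|\lesssim\frac n{\sqrt d}+\frac1{\|\mu_2\|}.
$$
The hidden factors do not depend on $C_0$. For large $C_0$, therefore,
$$
|\chi_{r,i}^{(t)}|=o\big(\min\{1,d\bar a_t\}\big).\tag{9}
$$
For $t\le T_0$, (4) now bounds each $\langle w_{y_i,r}^{(t)},\xi_i\rangle$ by $1/8+o(1)$. This proves item 1.

Let $n\|\mu_l\|^2\ll d$ and $t\le T_0$. By (3),
$$
|\langle w_{j,r}^{(t)},\mu_l\rangle|\lesssim\sigma_0\|\mu_l\|+n\|\mu_l\|^2/d\ll1.
$$
So every $i\in U_l$ has $y_if^{(t)}(x_i)\le1$ up to time $T_0$. It follows that $a_i^{(t)}\ge\frac14\min\{\bar a_t,\bar a_{T_0}\}$ for all $t\le T$. In particular $a_i^{(T)}\ge1/(64d)$, and (9) gives $|\chi_{r,i}^{(t)}|=o(da_i^{(t)})$.

Suppose the filter is active on $\xi_i$ at all times before $t$. Then $\rho_{y_i,r,i}^{(t)}=a_i^{(t)}$, and (4) is at least $da_i^{(t)}/2$. Induction on $t$ proves item 2. ∎

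**Proof of Lemma 4.4.** Fix $t$, and let
$$
u=\frac1m\sum_{j,r}jw_{j,r}^{(t)},\qquad G=\max_{j,r}|\langle w_{j,r}^{(t)},\mu_2\rangle|.
$$
Since $\sigma(a)-\sigma(-a)=a$, we have $h(\xi)-h(-\xi)=\langle u,\xi\rangle$. By symmetry of a fresh $\xi$,
$$
\mathbb P(|h(\xi)|>G)\ge\tfrac12\,\mathbb P(|\langle u,\xi\rangle|>2G)=\Phi(-2G/\|u\|).
$$
Also $|h(\pm\mu_2)|\le G$. So whenever $|h(\xi)|>G$, a weak test sample is misclassified for one of its two equally likely labels. The error on weak samples is therefore at least $\frac12\Phi(-2G/\|u\|)$.

Let $b_i=\frac1m\sum_{j,r}\rho_{j,r,i}^{(t)}$ be the coefficient of $v_i$ in $u$. The vector $u$ is a combination of $n+2m+2$ vectors whose normalized Gram matrix is $I+o(1)$ in operator norm, by Gershgorin's theorem. Hence
$$
\|u\|^2\ge(1-o(1))\big(2s^2/m+d\|b\|^2\big).
$$
Each weak sample is typical, so Lemma 4.2 gives $a_i^{(t)}\le4b_i$ for $i\in U_2$. Using (3) and $\rho_{j,r,i}^{(t)}\le mb_i$,
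$$
G\le4\|\mu_2\|^2\sqrt{|U_2|}\,\|b\|+\widetilde O(\|\mu_2\|)\big(s/\sqrt d+\sqrt n\,\|b\|\big).
$$
Therefore
$$
\frac G{\|u\|}\le(4+o(1))\sqrt{\frac{|U_2|}{L_w}}+\widetilde O\Big(\|\mu_2\|\sqrt{\frac nd}\Big)\le0.1+o(1),
$$
where we used $\alpha_2<1/4$ and $n\le\sqrt d$. Finally, $\frac12\Phi(-0.2)>0.21$. ∎

**Proof of Proposition 3.2.** Given a sample, the number of own-class initial filters active on its noise is $\mathrm{Bin}(m,1/2)$. By Hoeffding's inequality the sample is atypical with probability at most $e^{-m/8}\le N^{-2}$. So w.h.p. all samples are typical, and Lemma 4.4 applies to every $S$ satisfying (1). ∎

### A.4 Upper Bounds

Let $R=\max_{j,r}\|w_{j,r}^{(T)}\|$ and $M=\min_{l,y}M_{l,y}$. A test sample has $yf(x)\ge M-H_{-y}(\xi)$. If $M>0$ and $n\lesssim\sqrt d$, a Gaussian tail bound and Lemma 4.1 give
$$
\text{test error}\le m\,e^{-M^2/(2R^2)},\qquad R\lesssim s+\sqrt{n/d}+Y\lesssim\|\mu_2\|^{-1}.\tag{10}
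$$

**Proof of Lemma 4.5.** Write
$$
j\langle w_{j,r}^{(t)},\mu_l\rangle=j\langle w_{j,r}^{(0)},\mu_l\rangle+P_{j,r}^{(t)}+\zeta_{j,r}^{(t)}.
$$
Here $P$ collects $\gamma_{j,r,l}^{(t)}\|\mu_l\|^2$ and the noise terms of the aligned samples, so it is nonnegative and nondecreasing. The term $\zeta$ comes from the other samples. By (3) and Lemma 4.1,
$$
|\zeta_{j,r}^{(t)}|\lesssim\|\mu_l\|\min\{\bar a_t,\ \sqrt n/d\}.
$$

Choose $r$ with $w_{y,r}^{(0)}$ active on $y\mu_l$. Suppose that $H_y^{(t)}(y\mu_l)\le1/2$ for all $t\le\tau$. The $k$ samples then have $|\ell'|\ge1/4$ throughout this period. If the filter has been active before time $t$, then $\gamma_{y,r,l}^{(t)}\ge k\bar a_t/4$. Since $\|\mu_l\|\gg1$, this gives
$$
\langle w_{y,r}^{(t)},y\mu_l\rangle\ge k\bar a_t\|\mu_l\|^2/8.
$$
By induction this holds up to time $\tau$.

So, whether or not the supposition holds, $H_y(y\mu_l)$ reaches the minimum in the statement at some time $t\le\tau$. Afterwards it can fall by at most $2\max|\zeta|$. At all times, $H_{-y}(y\mu_l)\le\widetilde O(\sigma_0\|\mu_l\|)+\max|\zeta|$. ∎

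**Proof of Lemma 4.3.**

*Step 1: the scan.* Condition on $W^{(0)}$ and on the samples seen so far, which satisfy item 1 of Lemma A.1. By Lemma A.2, the next sample passes an anchor test with probability $\Omega(p2^{-n_0})$ and a helper test with probability $\Omega(1)$. The expected length of the scan is $O(2^{n_0}/p+k)=o(N)$, so it completes w.h.p.

Given the anchors and $W^{(0)}$, the helpers are independent. By Lemma A.2, a given initial filter is active on a helper's noise with probability $1/2+o(1)$. Since $k\gg1$, w.h.p. every $w_{j,r}^{(0)}$ is active on the noise of at least $2k/5$ helpers with label $j$.

*Step 2: an initial period of nearly constant loss.* We have $n\lesssim\sqrt d$ and $n\|\mu_1\|\lesssim d$. Choose $t_0\le T$ with
$$
s\ll d\bar a_{t_0}\ll\|\mu_1\|^{-1}.
$$
This is possible because one step increases $d\bar a_t$ by at most $1/d$. For $t\le t_0$ and every patch $z$ in $S$, (3) gives
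$$
|\langle w_{j,r}^{(t)},z\rangle|\lesssim s\|\mu_1\|+\bar a_t\big(d+n\sqrt d+n\|\mu_1\|^2\big)\lesssim(s+d\bar a_t)\|\mu_1\|\ll1.
$$
Thus every sample has $|\ell'|\ge1/4$ up to time $t_0$.

*Step 3: the helpers outweigh an anchor's own gradient.* Fix an anchor $i$, let $j=y_i$, and fix $r$. By construction, $v_i$ has nonpositive inner product with both features and with every other signed noise in $S$. Every term of $\chi_{r,i}^{(t)}$ is therefore nonpositive and nonincreasing in $t$. We claim that
$$
\chi_{r,i}^{(t_0)}\le-3d\bar a_{t_0}.\tag{11}
$$

Suppose $\alpha_1\ge1/2$. At each step the filter is active on $\mu_1$ or on $-\mu_1$, and each of these patches occurs in $k$ helpers. So $\gamma_{j,r,1}^{(t_0)}\ge k\bar a_{t_0}/4$, and
$$
\chi_{r,i}^{(t_0)}\le-k\bar a_{t_0}\|\mu_1\|/4\le-10d\bar a_{t_0}.
$$

Suppose $\alpha_1<1/2$. Call a helper $i'$ *exceptional* if $|(A\rho_{j,r}^{(t)})_{i'}|>d\bar a_t/10$ for some $1\le t\le t_0$. For each power of two $\tau<2t_0$, Lemma A.3 and (3) give
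$$
\sum_{i'}\ \max_{t\le\min\{\tau,t_0\}}(A\rho_{j,r}^{(t)})_{i'}^2\lesssim nd\cdot n\bar a_\tau^2\lesssim(d\bar a_\tau)^2.
$$
A helper that is exceptional at some $t\in(\tau/2,\tau]$ contributes at least $(d\bar a_\tau/20)^2$ to this sum. Summing over $\tau$, there are only $\widetilde O(1)$ exceptional helpers.

Consider a non-exceptional helper with label $j$ on whose noise the filter is initially active. The feature part of its interference is $\lesssim n\|\mu_1\|\bar a_t\ll d\bar a_t$. While the filter stays active, the helper's own term in (4) is at least $(1-o(1))d\bar a_t/4$, which exceeds the whole interference. By induction the filter stays active until $t_0$.

At least $k/3$ helpers $i'$ therefore have $\rho_{j,r,i'}^{(t_0)}\ge\bar a_{t_0}/4$. Each satisfies $\langle v_{i'},v_i\rangle\le-\|v_i\|$. Hence
$$
\chi_{r,i}^{(t_0)}\le-k\bar a_{t_0}\|v_i\|/12\le-3d\bar a_{t_0},
$$
which proves (11).

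*Step 4: the anchor stays shielded.* By (4) and (11),
$$
\langle w_{j,r}^{(t_0)},\xi_i\rangle\le\widetilde O(s)+2d\bar a_{t_0}-3d\bar a_{t_0}<0.
$$
While this quantity is negative, $\rho_{j,r,i}$ does not change, and $\chi_{r,i}$ cannot increase. So it stays negative for all later $t$. Thus $H_j^{(t)}(\xi_i)$ is $o(1)$ up to time $t_0$ and zero afterwards. ∎

**Proof of Proposition 3.3.** All but $n_0+6$ samples are helpers, and hence aligned. Apply Lemma 4.5 to each anchor, with one sample and $\tau=T$. Since $\bar a_T\ge d/(nm)$, the minimum there equals $1/2$. The error term is $\ll1$, because $\sigma_0\|\mu_1\|\ll1$ and $\|\mu_1\|\sqrt n/d\lesssim n^{-1/2}$. So $M\ge1/3$, and (10) finishes the proof. ∎

**Proof of Theorem 3.4.** The lower bound follows from Proposition 3.2. If $L=\min\{L_s,\sqrt d\}$, the upper bound is Proposition 3.3.

Otherwise $L_w\ll\min\{L_s,\sqrt d\}$. Perform step 1 of Algorithm 1, then query $k=\lceil L_w\log^{C'}d\rceil$ aligned samples of each type. W.h.p. the pool contains them and all samples are typical. The resulting set $S$ is small.

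Apply Lemma 4.5 with $\tau=T_0$, as Lemma 4.2 permits. Since $\sigma_0\le\sqrt{L_w}/d$, the error term is $\widetilde O(\|\mu_l\|\sqrt n/d)$. This is $\ll\min\{1,k\|\mu_l\|^2/d\}$. Hence $M\gtrsim k\|\mu_2\|^2/d$.

Next we show that $Y\lesssim\sqrt{n/d}$.

- If $L_w\|\mu_l\|^2\ge d$, Lemma 4.1 gives $\gamma_l\|\mu_l\|\lesssim\sqrt{n/d}$ directly.
- Otherwise $n\|\mu_l\|^2\ll d$. Lemma 4.2 then gives $a_i^{(T)}=\rho_i$ for $i\in U_l$. So $\gamma_l\le\|\rho\|_1\lesssim n/d$, and again $\gamma_l\|\mu_l\|\lesssim\sqrt{n/d}$.

Also $s\le\sqrt{L_w/d}$. Thus $R\lesssim\sqrt{k/d}$ and $M/R\gtrsim\sqrt{k/L_w}$, with hidden factors independent of $C'$. For large $C'$, (10) gives test error at most $1/d$. ∎

**Proof of Corollary 3.5.** A rule that queries only weak samples has $|U_1|\le n_0\ll L_s$. Proposition 3.2 gives the first claim.

For the second claim, train on $\mathcal D_0$. This set is small, and w.h.p. it contains both strong types. Lemma 4.5 with $\tau=T_0$ gives $M_{1,y}\ge1/2-o(1)$, because $\|\mu_1\|^2\gg d$.

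All weak initial samples are typical, so $\gamma_2\le\|\rho\|_1\lesssim1/d$ and $h(\pm\mu_2)=o(1)$. Every pool noise patch has $|h(\xi)|\lesssim s+\sqrt d\,\|\rho\|_1+Y\ll1$. Hence $|f|\ge1/3$ on strong pool samples and $|f|=o(1)$ on weak ones. W.h.p. the pool has at least $\sqrt d$ weak samples. ∎

## Appendix B. Proof of Theorem 3.6

### B.1 Before Querying

W.h.p. $\mathcal D_0$ contains all four types and all its samples are typical. Since $m2^{-n_0}\to0$, w.h.p. every index $r$ also has some $i\in\mathcal D_0$ with $w_{y_i,r}^{(0)}$ active on $\xi_i$.

Hats refer to the network trained on $\mathcal D_0$. Lemma 4.2 applies to both features. Together with Lemma 4.1, it shows that all coefficients in (2) are $\lesssim1/d$. Hence, for every pool noise patch $\xi$,
$$
\|\hat w_{j,r}-w_{j,r}^{(0)}\|\lesssim d^{-1/2},\qquad|\langle\hat w_{j,r}-w_{j,r}^{(0)},\xi\rangle|\lesssim d^{-1/2}\ll s,\qquad|\langle\hat w_{j,r},\xi\rangle|\lesssim s.\tag{12}
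$$
The same bounds give $|\langle\hat w_{j,r},\mu_l\rangle|\lesssim\|\mu_l\|^2/d$. With Lemma 4.5 at $\tau=T_0$, we obtain
$$
\hat M_{1,y}=\widetilde\Theta(d^{-0.2}),\qquad\hat M_{2,y}=\widetilde\Theta(d^{-0.56}).
$$
Lemma 4.2 and the coefficient bounds also give $\bar Z_r=\widetilde\Theta(1)$ for every $r$.

Every pool sample has $0\le Z_r(x)\lesssim d^{-0.2}$. By the mean value theorem, its *deficit* satisfies
$$
\|\bar Z\|_q^q-\|Z(x)-\bar Z\|_q^q=\widetilde\Theta(\|Z(x)\|_1).
$$
Diversity Sampling queries the samples of smallest deficit.

Both the deficit and $|\hat f|$ are $\gtrsim d^{-0.2}$ on strong samples and $\lesssim d^{-0.47}$ on weak ones. This proves item 1.

### B.2 Diversity Sampling

Let $\mathcal Q^\pm$ be the set of weak pool samples with $\langle w_{j,r}^{(0)},\xi\rangle\le\pm s/m^2$ for all $j,r$. By (12), members of $\mathcal Q^-$ have deficit $\lesssim d^{-0.56}$, while samples outside $\mathcal Q^+$ have deficit $\gtrsim d^{-0.47}$.

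Condition on $W^{(0)}$. By Lemma A.2, $|\mathcal Q^+|$ is binomial with mean
$$
(1+o(1))\,pN\big(\tfrac12+O(m^{-2})\big)^{2m}=(1+o(1))\log d.
$$
So w.h.p. $|\mathcal Q^+|\le n^*$, and then all of $\mathcal Q^-$ is queried.

For each label $y$, count the members of $\mathcal Q^-$ with that label and with $\langle v,\mu_1\rangle\le0$ and $\langle v,\mu_2\rangle\le0$. This count is binomial with mean $(1+o(1))(\log d)/8$, so w.h.p. there is such a member $i$.

During retraining $n\lesssim1$, so Lemma 4.1 gives $\chi_{r,i}^{(t)}\le\widetilde O(d^{-1/2})\ll s/m^2$. By (4) and induction, no filter of class $y$ is ever active on $\xi_i$.

Lemma 4.5 with $\tau=T$ now gives $M_{2,y}\ge1/3$. With $\tau=T_0$ and a strong initial sample, it gives $M_{1,y}\gtrsim d^{-0.2}$. Since $R\lesssim d^{-0.22}$, (10) proves item 2.

### B.3 Uncertainty Sampling

We show that w.h.p. every queried sample is typical. Condition on $W^{(0)}$, $\mathcal D_0$ and a label $y$. A weak sample then has output $g(\xi)=c+\hat h(\xi)$, where $|c|=\hat M_{2,y}\ge1/d$. Put $\delta=sd/(pN)\le s$.

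*Many samples have $|g|\le\delta$.* By (12), the filters $\hat w_{j,r}$ have norms $s(1+O(d^{-0.02}))$ and pairwise cosines $\ll1$. By Lemma A.2 and the central limit theorem, $\sqrt m\,\hat h(\xi)/s$ converges in law to a nondegenerate centered normal. Since $|c|\ll s$, we get $\mathbb P(g\le0)\to1/2$.

The Gaussian isoperimetric inequality (Borell, 1975) implies that every $\Lambda$-Lipschitz function $g$ satisfies
$$
\mathbb P(g\le\delta)\ge\Phi\big(\Phi^{-1}(\mathbb P(g\le0))+\delta/\Lambda\big).
$$
Here we may take $\Lambda=3s$, so $\mathbb P(|g|\le\delta)\ge\delta/(9s)$. The number of weak pool samples with $|\hat f|\le\delta$ is thus binomial with mean at least $d/9$. W.h.p., for every $n^*\le\sqrt d$, all queried samples satisfy $|\hat f|\le\delta$.

*None of them is atypical.* Write $\xi=\|\xi\|\,\omega$, where the norm and the direction $\omega$ are independent. Typicality depends only on $\omega$. By Lemma A.2 and Hoeffding's inequality, it fails with probability at most $2e^{-m/8}\le2d^{-3}$.

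Given $\omega$, we have $g=c+\|\xi\|\,\hat h(\omega)$. Since $\delta\le|c|/2$, the event $|g|\le\delta$ confines $\log\|\xi\|$ to an interval of length at most $4\delta/|c|$. By Stirling's bound, the density of $\log\|\xi\|$ is at most
$$
\frac{2(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\le\sqrt d.
$$
The expected number of atypical weak samples with $|\hat f|\le\delta$ is therefore at most
$$
pN\cdot2d^{-3}\cdot\frac{4\sqrt d\,\delta}{|c|}\le8d^{-1/2}.
$$
So w.h.p. every weak sample in the labeled set is typical. When $n_0+n^*\le d^{0.12}/1600$, this set is small and has $|U_2|\le L_w/1600$. Lemma 4.4 proves item 3. ∎
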